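\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\IN}{\mathbb{N}}
\newcommand{\dist}{{\rm dist}}

\title{Exact Convergence Rates of Subgradient Methods for Quasi-convex Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract}\quad
Hu, Li and Yu estimated the convergence rates of subgradient methods for quasi-convex optimization under a H\"older condition of order $p$ and weak sharp minima of order $q$ with modulus $\eta$. In this paper, their estimates are replaced by exact ones. For the constant, dynamic and diminishing stepsize rules, we obtain rates for all $q\ge p$ and show that they are attained in the plane. At noise level $\epsilon>0$, the limiting distance from the solution set is $(\epsilon/\eta)^{1/q}$, and the optimal rate of approach to it is $k^{-p/(2-p)}$ for every $q$. For an arbitrary stepsize sequence, we determine the worst-case distance of each iterate exactly. The dynamic rule is shown to be exactly optimal among deterministic first-order methods, with or without noise, in distances and in function values. Finally, for H\"older continuous functions, the largest limiting error in the function values of the inexact method is of order $\epsilon^{p(q+1)/(q(p+1))}$.

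\section{Introduction}
Ratios, efficiency measures and many other objectives in economics have convex sublevel sets without being convex. The subgradient method extends to such functions by moving along a unit normal to the current sublevel set. Its convergence was studied by Kiwiel \cite{Kiwiel01} and Konnov \cite{Konnov03}, and an inexact version was introduced by Hu, Yang and Sim \cite{HYS15}.

A rate for the distance to the solution set requires a growth condition. For convex problems with sharp minima, linear rates go back to Polyak \cite{Polyak69} and Goffin \cite{Goffin77}, and Johnstone and Moulin \cite{JM20} treated growth of H\"olderian order. Here we consider the problem
\begin{equation}\label{eq-P}
\min\ f(x)\quad\mbox{s.t.}\quad x\in X,
\end{equation}
where $f:\R^n\to\R$ is continuous and quasi-convex and $X$ is closed and convex. The solution set $X^*$ is assumed nonempty, and $f^*$ is the optimal value. The following algorithm, whose notation is recalled in Section 2, is the standard subgradient method if $\epsilon=0$ and the inexact one if $\epsilon>0$.

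\begin{algorithm}\label{alg}
{\rm Start from $x_1\in X$. At iteration $k$, take a stepsize $v_k\ge0$ and any $g_k\in\partial^*_\epsilon f(x_k)\cap\mathbf S$, and put $x_{k+1}:=\mathbb P_X(x_k-v_kg_k)$.}
\end{algorithm}

Hu, Li and Yu \cite[Theorems 3.3--3.5]{HLY} derived convergence rates for all sequences that obey the basic inequality of this algorithm. Their theorems leave several gaps. The constant rule is covered only for $q\ge2p$, and the diminishing rule only for $q=2p$. Nothing is asserted if some iterate is $\epsilon$-optimal. For $\epsilon>0$, the limiting neighborhoods of the dynamic and diminishing rules are larger than necessary. No lower bounds are given.

Write $d_k:=\dist(x_k,X^*)$ and $\rho:=(\epsilon/\eta)^{1/q}$. The contributions of this paper are as follows.
\begin{enumerate}[(a)]
\item In the framework of \cite{HLY}, we prove rates for the three stepsize rules and all $q\ge p$, whether or not an iterate is $\epsilon$-optimal (Theorems \ref{thm-con}--\ref{thm-dim}). For $\epsilon>0$, the dynamic rule gives $d_k\le\rho+\mathcal O(k^{-p/(2-p)})$.
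\item For \emph{every} sequence of positive stepsizes and every $N$, the worst-case value of $d_N$ in Algorithm \ref{alg} is given exactly by a scalar recursion (Theorem \ref{thm-exact}).
\item Under a mild restriction on the parameters, we find the exact minimax distance and the exact iteration complexity among all deterministic first-order methods, noise included (Theorem \ref{thm-minimax}).
\item The rates in (a) are attained by fixed functions of two variables (Theorem \ref{thm-plane}). Moreover, there are functions of two variables on which no stepsize sequence improves the order of the dynamic rule (Theorem \ref{thm-any}).
\item For H\"older continuous $f$ and vanishing stepsizes, the worst-case value of $\limsup_k f(x_k)-f^*$ is determined up to an absolute constant (Theorem \ref{thm-val}). For $p=1$ and $q=2$ it is of order $\epsilon^{3/4}$, whereas the distance estimates yield only $\epsilon^{1/2}$.
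\end{enumerate}

The closest further results concern convex problems with $p=1$ and $\epsilon=0$. In that case, Johnstone and Moulin \cite{JM20} obtained linear convergence to a neighborhood for constant stepsizes and polynomial rates for $v_k=ck^{-s}$. Thus, for $\epsilon=0$, what we add to their kind of estimate is the sharp constants and the matching lower bounds. Weraarchakul and Zheng \cite{WZ26} used the noiseless recursion of (b) as an upper bound in order to design stepsizes. The point of (b) is that the recursion is always attained. Wang proved that the Polyak rule and, under a regularity condition, a predetermined schedule are minimax optimal for the distance; we rely on the account of this work in \cite{WZ26}. Item (c) extends it to inexact quasi-subgradients and to function values. Last-iterate bounds for convex functions with exact subgradients are given in \cite{TG26,ZG23}. They do not cover the amplification of noise in (e).

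Section 2 fixes the notation and proves three lemmas. Section 3 contains the rates in the unified framework. Section 4 applies them to Algorithm \ref{alg} and proves (b)--(e).

\section{Notations and preliminary results}
We write $\mathbf S$ for the Euclidean unit sphere, $\mathbb P_X$ for the projection onto $X$, and $t_+:=\max\{t,0\}$. For $\epsilon\ge0$, the $\epsilon$-quasi-subdifferential is
\[
\partial^*_\epsilon f(x):=\{g:\langle g,y-x\rangle\le0\mbox{ whenever }f(y)<f(x)-\epsilon\}.
\]
It contains $\partial^*_0f(x)$, which contains a unit vector by the separation theorem.

Throughout, we fix $p\in(0,1]$, $q\ge p$, $\eta>0$, $\epsilon\ge0$ and $R>\rho=(\epsilon/\eta)^{1/q}$, and define
\[
\omega(d):=\eta\min\{d,R\}^q,\qquad \Psi(d):=(\omega(d)-\epsilon)_+^{1/p},\qquad \varphi(u):=\Psi\big(\sqrt{\rho^2+u}\big).
\]
The map $t\mapsto(t^p-\epsilon)_+^{1/p}$ is $1$-Lipschitz on $[0,\infty)$, so $\Psi$ is Lipschitz with constant $\frac qp(\eta R^{q-p})^{1/p}$. As $u\downarrow0$,
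\begin{equation}\label{eq-m}
\varphi(u)=\kappa u^m(1+\mathcal O(u)),\qquad
(m,\kappa):=\begin{cases}\big(\frac q{2p},\ \eta^{1/p}\big),&\epsilon=0,\\[3pt]
\big(\frac1p,\ (\frac{q\epsilon}{2\rho^2})^{1/p}\big),&\epsilon>0.\end{cases}
\end{equation}
We call $(\epsilon=0,\ q=p)$ and $(\epsilon>0,\ p=1)$ the two \emph{limit cases}. One has $m\ge\frac12$, with equality only in the first of them.

\begin{definition}
Let $L>0$ satisfy $\eta R^q\le LR^p$. The class $\mathcal P$ consists of all problems \eqref{eq-P}, in all dimensions, such that
\begin{align}
f(x)-f^*&\le L\,\dist^p(x,X^*)&&\mbox{for each }x\in\R^n,\label{eq-HC}\\
f(x)-f^*&\ge\omega(\dist(x,X^*))&&\mbox{for each }x\in X.\label{eq-WSM}
\end{align}
\end{definition}
Inequality \eqref{eq-HC} is the H\"older condition of \cite{HLY}. By quasi-convexity, \eqref{eq-WSM} is equivalent to weak sharp minima of order $q$ within distance $R$ of $X^*$. The inequality $\eta R^q\le LR^p$ is automatic if $X$ has a point at distance $R$ from $X^*$. We put
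\[
\psi:=L^{-1/p}\Psi,\qquad \ell:=\frac qp\Big(\frac{\eta R^{q}}{LR^p}\Big)^{1/p}.
\]
Then $\psi(d)\le d$, and $\psi$ is $\ell$-Lipschitz. We call $f$ \emph{H\"older continuous} if $|f(x)-f(y)|\le L\|x-y\|^p$ for all $x,y$.

The first lemma is known; see \cite{Konnov03} and \cite[Lemma 4.1]{HLY}.

\begin{lemma}\label{lem-cut}
Suppose that $f(y)\le f(z)+L\|y-z\|^p$ for all $y$. If $f(x)>f(z)+\epsilon$ and $g\in\partial^*_\epsilon f(x)\cap\mathbf S$, then $\langle g,x-z\rangle\ge\big((f(x)-f(z)-\epsilon)/L\big)^{1/p}$.
\end{lemma}
\begin{proof}
If $t\ge0$ is smaller than the right-hand side, then $f(z+tg)<f(x)-\epsilon$, and so $\langle g,x-z\rangle\ge t$.
\end{proof}

The next lemma builds a quasi-convex function around a prescribed trajectory.

\begin{lemma}\label{lem-int}
Let $Z\subseteq\R^n$ be bounded, and let $(x_i,g_i)\in Z\times\mathbf S$ with $\|x_i\|>\rho$ for $i\in I$. Suppose that $I$ is finite, or that $I=\IN$ and $\|x_i\|\to\rho$. Suppose also that, for each $i\in I$,
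\begin{equation}\label{eq-int}
h_i:=\langle g_i,x_i\rangle\ge\psi(\|x_i\|),\qquad
\sup\{\langle g_i,z\rangle:z\in Z,\ \|z\|<\|x_i\|\}<h_i.
\end{equation}
Then there is a continuous, coercive, quasi-convex $f$ such that $\omega(\|x\|)\le f(x)\le L\|x\|^p$ on $\R^n$, $f(z)=\omega(\|z\|)$ on $Z$, and $g_i\in\partial^*_\epsilon f(x_i)$ for each $i\in I$.
\end{lemma}
\begin{proof}
Choose $h_i'\in[0,h_i)$ not smaller than the supremum in \eqref{eq-int}. Let $\chi_i$ be the continuous function that equals $0$ on $(-\infty,h_i']$, equals $\omega(\|x_i\|)-\epsilon$ on $[h_i,\infty)$, and is affine in between. With $B:=\sup_{z\in Z}\|z\|$, define
\[
f(x):=\max\Big\{\omega(\|x\|),\ L(\|x\|-B)_+^p,\ \sup_{i\in I}\chi_i(\langle g_i,x\rangle)\Big\}.
\]
This is a supremum of quasi-convex functions. It is continuous because $\sup\chi_i\to0$ when $I=\IN$. Since $\omega(\|x_i\|)-\epsilon\le Lh_i^p$, we have $\chi_i(t)\le Lh_i^p\min\{1,t_+/h_i\}\le Lt_+^p$, and hence $f(x)\le L\|x\|^p$.

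For $z\in Z$, the term $\chi_i(\langle g_i,z\rangle)$ vanishes if $\|z\|<\|x_i\|$, and is at most $\omega(\|x_i\|)\le\omega(\|z\|)$ otherwise. Thus $f(z)=\omega(\|z\|)$. Finally, $f(y)<f(x_i)-\epsilon$ implies $\chi_i(\langle g_i,y\rangle)<\chi_i(h_i)$, so that $\langle g_i,y-x_i\rangle<0$.
\end{proof}

\begin{lemma}\label{lem-seq}
Let $a\ge2$, and let $y_1,\dots,y_M\ge1$ satisfy $y_j^2\ge\sum_{i<j}(j-i)^{a-1}y_i$ for each $j$. Then $y_j\ge(j/12)^a$ for each $j$.
\end{lemma}
\begin{proof}
This is clear for $j\le12$. For $j>12$, the interval $[j/2,3j/4]$ contains at least $j/8$ integers. By induction,
\[
y_j^2\ge\frac j8\Big(\frac j4\Big)^{a-1}\Big(\frac j{24}\Big)^a=\frac12\Big(\frac{j^2}{96}\Big)^a\ge\Big(\frac j{12}\Big)^{2a}.\qedhere
\]
\end{proof}

\section{A unified framework for convergence rates}
Let $\alpha,\beta,\gamma>0$. In this section, $\{x_k\}\subseteq X$ is any sequence with the following properties.
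\begin{enumerate}
\item[(C1)] If $f(x_k)>f^*+\epsilon$, then for each $x^*\in X^*$,
\[
\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\alpha v_k(f(x_k)-f^*-\epsilon)^{1/p}+\beta v_k^2.
\]
\item[(C2)] $\|x_{k+1}-x_k\|\le\gamma v_k$ for each $k$.
\item[(C3)] $f(x_k)-f^*\ge\omega(d_k)$ for each $k$.
\end{enumerate}
Conditions (C1) and (C2) are (H1) and (H3) of \cite{HLY} with constant coefficients. There, coercivity and boundedly weak sharp minima serve to obtain $f(x_k)-f^*\ge\eta d_k^q$, which gives (C3) for every $R$. We use (C2) only at $\epsilon$-optimal iterates.

Convergent coefficients $\alpha_k,\beta_k,\gamma_k$, as allowed in \cite{HLY}, satisfy our conditions from some index on, with constants arbitrarily close to their limits. The linear estimates below then hold from that index with the perturbed constants. The upper limits \eqref{eq-dyn-lim} and \eqref{eq-dim-lim} hold unchanged, since their bounds are continuous in the constants. We write $u_k:=d_k^2-\rho^2$.

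\subsection{Convergence to the limiting neighborhood}
Qualitative statements like (ii) below go back to \cite{HYS15,Kiwiel04}.

\begin{lemma}\label{lem-basic}
\begin{enumerate}[{\rm (i)}]
\item For each $k$, at least one of the following holds:
\begin{gather}
d_{k+1}^2\le d_k^2-\alpha v_k\Psi(d_k)+\beta v_k^2;\label{eq-A}\\
d_k\le\rho\quad\mbox{and}\quad d_{k+1}\le\rho+\gamma v_k.\label{eq-B}
\end{gather}
\item If $v_k\to0$ and $\sum_kv_k=\infty$, then $\limsup_kd_k\le\rho$ and $\liminf_kf(x_k)\le f^*+\epsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) If $f(x_k)>f^*+\epsilon$, use (C3) and (C1) with $x^*=\mathbb P_{X^*}(x_k)$. Otherwise, use (C3) and (C2).

(ii) Fix $\rho'>\rho$. For large $k$, $d_k\ge\rho'$ implies $d_{k+1}^2\le d_k^2-\frac\alpha2v_k\Psi(\rho')$. Hence $d_k<\rho'$ infinitely often, and at such indices $d_{k+1}\le\rho'+o(1)$ by (i). Thus $\limsup_kd_k\le\rho'$. If $\liminf_kf(x_k)>f^*+\epsilon$, then by (C1) each late step lowers $d_k^2$ by a fixed multiple of $v_k$, which is impossible.
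\end{proof}

\subsection{Convergence rate analysis}
\begin{theorem}\label{thm-con}
Let $v_k\equiv v>0$ with $\rho_v:=\big((\epsilon+(\beta v/\alpha)^p)/\eta\big)^{1/q}<R$, and put
\[
\Phi_v:=\max\Big\{(\rho+\gamma v)^2,\ \max_{\rho\le d\le\rho_v}\big(d^2-\alpha v\Psi(d)+\beta v^2\big)\Big\}.
\]
Then there exists $\tau\in(0,1)$ such that $d_{k+1}^2\le\tau^kd_1^2+\Phi_v$ for each $k$. Outside the limit cases, $\Phi_v=\rho_v^2$ for all sufficiently small $v$.
\end{theorem}
\begin{proof}
Since $\alpha\Psi(\rho_v)=\beta v$, we have $\Phi_v\ge\rho_v^2$. If $d_k\le\rho_v$, then $d_{k+1}^2\le\Phi_v$ by Lemma \ref{lem-basic}(i). If $d_k>\rho_v$, then
\[
d_{k+1}^2\le d_k^2-\alpha v(\Psi(d_k)-\Psi(\rho_v)).
\]
Thus $d_k\le B:=\max\{d_1,\sqrt{\Phi_v}\}$ for each $k$. As $\Psi$ is nondecreasing and $\Psi'(\rho_v)>0$, there is $\tau\in(0,1)$ with $\alpha v(\Psi(d)-\Psi(\rho_v))\ge(1-\tau)(d^2-\rho_v^2)$ on $[\rho_v,B]$. In both cases we obtain $(d_{k+1}^2-\Phi_v)_+\le\tau(d_k^2-\Phi_v)_+$, which proves the estimate.

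As $v\to0$, $\rho_v-\rho$ is of order $v^{p/q}$ if $\epsilon=0$, and of order $v^p$ if $\epsilon>0$. Outside the limit cases, therefore, $v=o(\rho_v-\rho)$. For small $v$ this gives $\rho+\gamma v\le\rho_v$. Since $\Psi$ is Lipschitz, it also gives $\alpha v(\Psi(\rho_v)-\Psi(d))\le\rho_v(\rho_v-d)\le\rho_v^2-d^2$ on $[\rho,\rho_v]$. Hence $\Phi_v=\rho_v^2$.
\end{proof}

\begin{theorem}\label{thm-dyn}
Let $v_k:=\frac{\alpha\lambda_k}{2\beta}(f(x_k)-f^*-\epsilon)_+^{1/p}$, where $\Gamma:=\frac{\alpha^2}{4\beta}\inf_k\lambda_k(2-\lambda_k)>0$. Then
\begin{equation}\label{eq-dyn}
d_{k+1}^2\le d_k^2-\Gamma\Psi(d_k)^2\quad\mbox{for each }k.
\end{equation}
If $m=\frac12$, then $d_{k+1}^2\le(1-\Gamma\eta^{2/p})d_k^2$ for all large $k$. If $m>\frac12$, then
\begin{equation}\label{eq-dyn-lim}
\limsup_{k\to\infty}k^{\frac1{2m-1}}(d_k^2-\rho^2)\le\big((2m-1)\Gamma\kappa^2\big)^{-\frac1{2m-1}}.
\end{equation}
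For a scalar sequence $d_k>\rho$ with equality in \eqref{eq-dyn}, the upper limit in \eqref{eq-dyn-lim} is a limit and equality holds.
\end{theorem}
\begin{proof}
If $v_k>0$, then \eqref{eq-dyn} follows from (C1) and (C3). If $v_k=0$, then $x_{k+1}=x_k$ and $\Psi(d_k)=0$. It follows that $u_k$ is nonincreasing and $(u_k)_+\to0$. This settles the case $m=\frac12$, where $\Psi(d)=\eta^{1/p}d$ on $[0,R]$.

For $m>\frac12$ we may assume $u_k>0$ for all $k$. The convexity of $u^{1-2m}$ and \eqref{eq-m} give
\[
u_{k+1}^{1-2m}-u_k^{1-2m}\ge(2m-1)u_k^{-2m}(u_k-u_{k+1})\ge(2m-1)\Gamma\kappa^2(1+o(1)).
\]
Summation yields \eqref{eq-dyn-lim}. In the case of equality, $u_{k+1}/u_k\to1$, and both inequalities are asymptotic equalities.
\end{proof}

\begin{theorem}\label{thm-dim}
Let $v_k:=ck^{-s}$ with $c>0$ and $s\in(0,1)$. Put $s^*:=\frac m{2m-1}$ ($s^*:=\infty$ if $m=\frac12$), and define $b$ and $C^*>0$ by
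\[
\begin{array}{lll}
b=\frac sm,&\alpha\kappa c\,(C^*)^m=\beta c^2,&\mbox{if }s<s^*,\\[3pt]
b=\frac1{2m-1},&\alpha\kappa c\,(C^*)^m=\beta c^2+bC^*,&\mbox{if }s=s^*,\\[3pt]
b=\frac{1-s}{m-1},&\alpha\kappa c\,(C^*)^m=bC^*,&\mbox{if }s>s^*.
\end{array}
\]
Then
\begin{equation}\label{eq-dim-lim}
\limsup_{k\to\infty}k^b(d_k^2-\rho^2)\le\max\{C^*,J\},
\end{equation}
where $J:=\max\{\beta,\gamma^2\}c^2$ if $\epsilon=0$ and $q=p$, $J:=2\rho\gamma c$ if $\epsilon>0$ and $p=1$, and $J:=0$ otherwise.
\end{theorem}
\begin{proof}
Let $G_k(u):=(\beta v_k^2+bu/k)/(\alpha\kappa v_ku^m)$. For $C>0$,
\[
G_k(Ck^{-b})=\frac{\beta c}{\alpha\kappa}C^{-m}k^{bm-s}+\frac b{\alpha\kappa c}C^{1-m}k^{s-1+b(m-1)}.
\]
Both exponents of $k$ are nonpositive. The first vanishes exactly when $s\le s^*$. The second vanishes exactly when $s\ge s^*$, which forces $m>1$. Hence
\begin{equation}\label{eq-G}
G_k(Ck^{-b})\downarrow G(C),\quad\mbox{where }G'<0\mbox{ and }G(C^*)=1.
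\end{equation}
Fix $C>C^*$ and $\nu>1$ with $\nu^2G(C)<1$, and let $y_k:=k^bu_k$.

Consider a large $k$ with $y_k>C$. By Lemma \ref{lem-basic}(ii), $u_k$ is small, so $\varphi(u_k)\ge\kappa u_k^m/\nu$. Moreover, $G_k(u_k)\le G(C)+o(1)\le\nu^{-2}$. Indeed, $G_k$ is decreasing if $m\ge1$. If $m<1$, its first summand is decreasing and its second is $\mathcal O(k^{s-1})$ on bounded sets. Therefore $\alpha v_k\varphi(u_k)\ge\nu(\beta v_k^2+bu_k/k)$, and \eqref{eq-A} gives
\[
y_{k+1}\le(1-\nu b/k)(1+1/k)^by_k\le e^{-(\nu-1)b/k}y_k.
\]
So $y_k$ decreases while it exceeds $C$, and $y_k\le C$ infinitely often.

It remains to show that $y_k\le C$ implies $y_{k+1}\le\max\{C,J\}+o(1)$. Suppose that \eqref{eq-A} holds. If $m>\frac12$, then $b\le s/m<2s$, and $y_{k+1}\le C+o(1)$. If $m=\frac12$, then $b=2s$, and convexity in $y_k\in[0,C]$ gives
\[
k^bu_{k+1}\le y_k-\alpha\kappa c\sqrt{y_k}+\beta c^2\le\max\{\beta c^2,C\}.
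\]
If \eqref{eq-B} holds, then $k^bu_{k+1}\le k^b(2\rho\gamma v_k+\gamma^2v_k^2)\le J+o(1)$, again because $b\le s/m$. Letting $C\downarrow C^*$ completes the proof.
\end{proof}

\begin{remark}
{\rm (i)} For $\epsilon>0$, \cite[Theorems 3.4 and 3.5]{HLY} give linear convergence to neighborhoods of squared radii $2^{(2-p)/q}\rho^2$ and $2^{1/p}\rho^2$. By Theorems \ref{thm-dyn} and \ref{thm-dim}, the iterates stay inside these after finitely many steps. For $\epsilon=0$ and $q=2p$, Theorem \ref{thm-dim} divides the constant of \cite[Theorem 3.5]{HLY} by $2^{1/p}$.

{\rm (ii)} If $m>1$, the best exponent is $s=s^*$, and minimizing $C^*$ over $c$ gives the constant in \eqref{eq-dyn-lim} for $\lambda_k\equiv1$. In particular, for $\epsilon>0$ and $p<1$, the stepsizes $k^{-1/(2-p)}$ achieve the rate $k^{-p/(2-p)}$ without knowledge of $f^*$, $\epsilon$, $\eta$ or $q$.
\end{remark}

\section{Applications to subgradient methods}
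By Lemma \ref{lem-cut} and the nonexpansiveness of $\mathbb P_X$, every run of Algorithm \ref{alg} on a problem in $\mathcal P$ satisfies (C1)--(C3) with
\[
\alpha=2L^{-1/p},\qquad\beta=\gamma=1.
\]
These values are used from now on. Section 3 also applies to the conditional subgradient method, with $\epsilon=0$, $\beta=4$ and $\gamma=2$; see \cite[Section 4.3]{HLY}.

\subsection{Arbitrary stepsizes}
\begin{theorem}\label{thm-exact}
Let $D_1>\rho$, and let $\{v_k\}$ be any sequence of positive stepsizes. Define
\[
T_k(d):=\sqrt{d^2-2v_k\psi(d)+v_k^2},\qquad
D_{k+1}:=\max\Big\{\rho+v_k,\ \max_{\rho\le d\le D_k}T_k(d)\Big\}.
\]
For each $N$, the maximum of $d_N$ over all problems in $\mathcal P$ and all runs of Algorithm \ref{alg} with $d_1\le D_1$ is equal to $D_N$.
\end{theorem}
\begin{proof}
If $d_k\le\rho$, then $d_{k+1}\le\rho+v_k$. Otherwise $d_{k+1}\le T_k(d_k)$ by \eqref{eq-A}. Hence $d_N\le D_N$ by induction.

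To attain the bound, we first choose distances backwards from $r_N:=D_N$. Suppose that $k\ge1$ and $r_{k+1}\in(\rho,D_{k+1}]$ is given. If $r_{k+1}\le\rho+v_k$, stop and put $k_0:=k+1$. Otherwise $T_k(\rho)<r_{k+1}\le\max_{[\rho,D_k]}T_k$, so there is $r_k\in(\rho,D_k]$ with $T_k(r_k)=r_{k+1}$. If $r_1$ is reached, put $k_0:=1$. Write $\psi_k:=\psi(r_k)$. For $k_0\le k<N$, the inequality $T_k(r_k)>v_k$ gives
\[
a_k:=1-v_k\psi_k/r_k^2\in(\tfrac12,1).
\]

Let $e_0,\dots,e_N$ be an orthonormal basis of $\R^{N+1}$, and let $X:=e_0^\perp$. Put $z:=\rho e_{k_0}$, $x_{k_0}:=r_{k_0}e_{k_0}$ and, for $k_0\le k<N$,
\[
g_k:=\frac{\psi_k}{r_k^2}x_k+\sqrt{1-\psi_k^2/r_k^2}\;e_{k+1},\qquad x_{k+1}:=x_k-v_kg_k.
\]
By induction, $x_k\in{\rm span}\{e_{k_0},\dots,e_k\}$, $\|x_k\|=r_k$, $\|g_k\|=1$ and $\langle g_k,x_k\rangle=\psi_k$.

We check \eqref{eq-int} for $Z:=\{z,x_{k_0},\dots,x_N\}$ and $k_0\le i<N$. If $w=z$, or $w=x_j$ with $j<i$, then $w\perp e_{i+1}$. So $\langle g_i,w\rangle\le\psi_i\|w\|/r_i$, which is less than $\psi_i$ when $\|w\|<r_i$. For $l>i$, the vector $x_{l+1}-a_lx_l$ is orthogonal to $g_i$. Thus, for $j>i$,
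\[
\langle g_i,x_j\rangle=(\psi_i-v_i)\prod_{i<l<j}a_l<\psi_i.
\]
Lemma \ref{lem-int} now provides a problem in $\mathcal P$ with $X^*=\{0\}$ for which $x_{k_0},\dots,x_N$ are consecutive iterates. If $k_0=1$, we are done.

If $k_0>1$, note that $f(z)=\epsilon$ and $f\ge0$, so $\partial^*_\epsilon f(z)$ is the whole space. Start from $x_1:=z$ and choose $g_k:=e_0$ for $k<k_0-1$, so that the iterate remains at $z$. Then choose $g_{k_0-1}:=-te_{k_0}+\sqrt{1-t^2}\,e_0$ with $t:=(r_{k_0}-\rho)/v_{k_0-1}\in(0,1]$. This leads to $x_{k_0}$, and so $d_N=D_N$.
\end{proof}

\begin{remark}
For $v_k\equiv v$ and $D_1=\rho_v$, induction gives $D_k^2\ge\Phi_v$ for all $k\ge2$. Thus $\Phi_v$ in Theorem \ref{thm-con} is sharp in the worst case over $\mathcal P$, the limit cases included.
\end{remark}

\subsection{Iteration complexity}
An \emph{$N$-call method} is a deterministic procedure that knows $X$, $f^*$, the parameters of $\mathcal P$, a number $D_1>\rho$ and a point $x_1\in X$ with $d_1\le D_1$. It adaptively queries $y_1,\dots,y_N\in\R^n$, receives $f(y_k)$ and some element of $\partial^*_\epsilon f(y_k)\cap\mathbf S$, and outputs $y_{N+1}\in X$.

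Assume $\ell<1$. This strengthens $\eta R^q\le LR^p$ by the factor $(p/q)^p$. For $\delta\ge0$, let
\begin{gather*}
\omega_\delta(d):=\max\{\omega(d),\min\{Ld^p,\epsilon+\delta\}\},\qquad
\psi_\delta(d):=\big((\omega_\delta(d)-\epsilon)_+/L\big)^{1/p},\\
F_\delta(d):=d^2-\psi_\delta(d)^2,\qquad E^\delta_1:=D_1,\qquad E^\delta_{k+1}:=F_\delta(E^\delta_k)^{1/2}.
\end{gather*}
The function $(\omega_\delta/L)^{1/p}$ is nondecreasing and $1$-Lipschitz and vanishes at $0$, and hence the same is true of $\psi_\delta$. It follows that $|\omega_\delta(d)-\omega_\delta(d')|\le L|d-d'|^p$, and that $F_\delta(d)=(d-\psi_\delta(d))(d+\psi_\delta(d))$ is nonnegative and nondecreasing. Also $\psi_0=\psi$, and $E^0_k>\rho$ for all $k$, because $\psi(d)<d-\rho$ for $d>\rho$.

\begin{theorem}\label{thm-minimax}
Let $\ell<1$.
\begin{enumerate}[{\rm (i)}]
\item The smallest bound on $\dist(y_{N+1},X^*)$ that an $N$-call method can guarantee on $\mathcal P$ is $E^0_{N+1}$. It is achieved by the dynamic rule with $\lambda_k\equiv1$. If $\ell\le1/\sqrt2$, it is also achieved by the predetermined stepsizes $v_k:=\psi(E^0_k)$.
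\item For $\delta>0$, the smallest $N$ for which an $N$-call method can guarantee $f(y_{N+1})<f^*+\epsilon+\delta$ on $\mathcal P$ is
\[
K_\delta:=\min\{N\ge0:L(E^\delta_{N+1})^p<\epsilon+\delta\}.
\]
It is achieved by the dynamic rule with $\lambda_k\equiv1$, stopped when the target is met.
\end{enumerate}
Both lower bounds hold already for H\"older continuous functions on $X=\R^{2N+2}$.
\end{theorem}
\begin{proof}
Take $\delta=0$ for (i), and write $E_k:=E_k^\delta$.

\emph{Upper bounds.} The dynamic rule with $\lambda_k\equiv1$ gives $d_{k+1}^2\le d_k^2-v_k^2$. In (i) we have $v_k\ge\psi_0(d_k)$. In (ii) we have $v_k\ge\psi_\delta(d_k)$ as long as $f(x_k)\ge f^*+\epsilon+\delta$. Since $F_\delta$ is nondecreasing, $d_{k+1}\le E_{k+1}$ up to the stopping time. In (ii), \eqref{eq-HC} then shows that $x_{K_\delta+1}$ meets the target if no earlier iterate does.

Now let $\delta=0$, $\ell\le1/\sqrt2$ and $v_k=\psi(E_k)$. For $d\in[\rho,E_k]$,
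\[
2v_k(\psi(E_k)-\psi(d))\le2\ell^2E_k(E_k-d)\le E_k^2-d^2,
\]
so $T_k(d)\le T_k(E_k)=E_{k+1}$. Moreover, $E_k\ge\rho+\sqrt2v_k$ gives $E_{k+1}\ge\rho+v_k$. Hence $D_k=E_k$ in Theorem \ref{thm-exact}.

\emph{Lower bounds.} We use a resisting oracle \cite{NY83} that keeps the minimizer on a shrinking sphere, as in \cite{GGIM22}. In (ii), let $N<K_\delta$. In both parts, $\psi_\delta(E_k)>0$ for $k\le N$.

Let $X:=\R^{2N+2}$ and $x_1=z_1:=0$. When $y_k$ is announced ($k\le N+1$), choose a unit vector $e_k$ orthogonal to $y_1,\dots,y_k,e_1,\dots,e_{k-1}$. For $k\le N$, define
\begin{gather*}
r_k:=(\|y_k-z_k\|^2+E_k^2)^{1/2},\qquad z_{k+1}:=z_k+\psi_\delta(E_k)e_k,\qquad h_k:=\|y_k-z_{k+1}\|>0,\\
g_k:=(y_k-z_{k+1})/h_k,\qquad f_k(x):=\omega_\delta(r_k)-\epsilon-L\langle g_k,y_k-x\rangle_+^p.
\end{gather*}
The oracle returns the value $\max\{\omega_\delta(r_k),f_1(y_k),\dots,f_{k-1}(y_k)\}$. It returns $g_k$ if the first entry is maximal, and otherwise $g_i$ for a maximal entry $f_i(y_k)$. At the end, put
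\[
x^*:=z_{N+1}+E_{N+1}e_{N+1},\qquad f(x):=\max\{\omega_\delta(\|x-x^*\|),f_1(x),\dots,f_N(x)\}.
\]
The function $f$ is quasi-convex and H\"older continuous. The vector $x^*-z_k$ has norm $E_k$ and is orthogonal to $y_1,\dots,y_k$ and $z_k$. Therefore $\|x^*\|=D_1$, $\|y_k-x^*\|=r_k\ge E_k$, and
\begin{equation}\label{eq-pyth}
\|y_k-z_{i+1}\|^2=r_k^2-E_{i+1}^2\quad\mbox{for }k\le i\le N.
\end{equation}
In particular, $h_k^2=r_k^2-F_\delta(E_k)\ge r_k^2-F_\delta(r_k)=\psi_\delta(r_k)^2$. As $\langle g_k,y_k-x^*\rangle=h_k$, this gives $f_k(x^*)\le0$. Hence $f(x^*)=0$, and the problem belongs to $\mathcal P$ with $X^*=\{x^*\}$.

We claim that $f_i(y_k)\le\omega_\delta(r_k)$ for $i\ge k$, so that the returned values are those of $f$. This is clear if $r_i\le r_k$. If $r_i>r_k$, then by \eqref{eq-pyth},
\[
\langle g_i,y_i-y_k\rangle\ge\sqrt{r_i^2-E_{i+1}^2}-\sqrt{r_k^2-E_{i+1}^2}\ge r_i-r_k,
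\]
and so $f_i(y_k)\le\omega_\delta(r_i)-L(r_i-r_k)^p\le\omega_\delta(r_k)$.

The returned vectors are also valid. If $g_i$ is returned at $y_k$, where $i\le k$, then $f_i(y_k)\ge f(y_k)-\epsilon$. So $f(y)<f(y_k)-\epsilon$ implies $f_i(y)<f_i(y_k)$, and hence $\langle g_i,y-y_k\rangle<0$.

Finally, $\|y_{N+1}-x^*\|\ge E_{N+1}$, which proves (i). In (ii), it gives $f(y_{N+1})\ge\omega_\delta(E_{N+1})\ge\epsilon+\delta$.
\end{proof}

\begin{remark}
The sequence $E^\delta_k$ coincides with $E^0_k$ until $\psi(E^0_k)<(\delta/L)^{1/p}$. From then until $k=K_\delta$, each step lowers its square by $(\delta/L)^{2/p}$. The equality case of Theorem \ref{thm-dyn} gives the length of the first phase, and one obtains
\[
\lim_{\delta\to0}\Big(\frac\delta L\Big)^{\frac2p}K_\delta=\rho^2-\Big(\frac\epsilon L\Big)^{\frac2p}\quad(\epsilon>0),\qquad
K_\delta\sim\frac q{q-p}\Big(\frac\delta\eta\Big)^{\frac2q}\Big(\frac L\delta\Big)^{\frac2p}\quad(\epsilon=0,\ q>p).
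\]
The estimate of \cite[Theorem 3.2]{HLY}, which does not use growth, is $D_1^2(L/\delta)^{2/p}$.
\end{remark}

\subsection{Sharpness in the plane}
In the last two theorems, the function and the dimension depend on $N$. We now show that the asymptotic rates are attained by fixed functions on $\R^2$.

\begin{theorem}\label{thm-plane}
Let $\eta R^q<LR^p$. For each of the following rules, there are a problem in $\mathcal P$ with $X=\R^2$ and a run of Algorithm \ref{alg} with the stated property.
\begin{enumerate}[{\rm (i)}]
\item For the constant rule with $\rho_v<R$: $d_k=\rho_v$ for all $k$.
\item For the dynamic rule with $\lambda_k\equiv\lambda\in(0,2)$: $d_k>\rho$ and equality holds in \eqref{eq-dyn} for all $k$.
\item For the diminishing rule: $\lim_kk^b(d_k^2-\rho^2)=C^*$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Since $v/2=\psi(\rho_v)\le\rho_v$, there are $x_1,x_2$ of norm $\rho_v$ at distance $v$. Lemma \ref{lem-int} with $Z=\{x_1,x_2\}$ and $g_1=-g_2=(x_1-x_2)/v$ makes them a cycle of the algorithm.

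For (ii) and (iii), it suffices to find a strictly decreasing sequence $r_k\to\rho$, $k\ge k_0$, with two properties. First,
\[
h_k:=(r_k^2-r_{k+1}^2+v_k^2)/(2v_k)\ge\psi(r_k).
\]
Second, $r_k,r_{k+1},v_k$ are the sides of a triangle whose angle $\vartheta_k\in(0,\pi)$ opposite to $v_k$ is nonincreasing in $k$.

Indeed, let $x_k$ have norm $r_k$ and polar angle $\sum_{k_0\le l<k}(-1)^l\vartheta_l$, and put $g_k:=(x_k-x_{k+1})/v_k\in\mathbf S$. Then $\langle g_k,x_k\rangle=h_k$. For $j>i$, the polar angle of $x_j$ lies between those of $x_i$ and $x_{i+1}$. Take orthonormal coordinates in which $x_i=(r_i,0)$ and $x_{i+1}$ is in the upper half-plane. Then $x_j$ is in the closed upper half-plane, while $g_i$ has first coordinate $h_i/r_i$ and negative second coordinate. Hence $\langle g_i,x_j\rangle\le h_ir_{i+1}/r_i<h_i$. For $k<k_0$, put $g_k:=x_{k_0}/r_{k_0}$ and $x_k:=x_{k+1}+v_kg_k$. These pairs satisfy \eqref{eq-int} because $\langle g_k,x_k\rangle=\|x_k\|$. Lemma \ref{lem-int} with $Z=\{x_k\}$ now gives the problem.

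(ii) Let $v_k:=\lambda\psi(r_k)$ and $r_{k+1}^2:=r_k^2-\lambda(2-\lambda)\psi(r_k)^2$, with $r_1\in(\rho,R]$. Then $h_k=\psi(r_k)$. With $t_k:=\psi(r_k)/r_k$, the angle $\vartheta_k$ is the polar angle of $(1-\lambda t_k^2,\lambda t_k\sqrt{1-t_k^2})$. If $m=\frac12$, then $t_k\equiv\ell<1$, and the angle is constant. If $m>\frac12$, take $r_1$ close to $\rho$. Then $r_k>\rho$ for all $k$ by \eqref{eq-m}, $t_k$ decreases to $0$, and the angle is an increasing function of small $t_k$. Since $f(x_k)=\omega(r_k)$, the $v_k$ are the dynamic stepsizes.

(iii) Let $t_k:=1-1/\ln k$, $u_k:=C^*t_kk^{-b}$ and $r_k:=\sqrt{\rho^2+u_k}$. Then $u_k-u_{k+1}=\frac{bu_k}k(1+\mathcal O(\ln^{-2}k))$. By \eqref{eq-m} and \eqref{eq-G},
\[
\frac{h_k}{\psi(r_k)}=G_k(u_k)(1+\mathcal O(\ln^{-2}k))\ge G(C^*t_k)(1+\mathcal O(\ln^{-2}k))>1
\]
for large $k$, because $G(C^*t_k)-1$ is positive and of order $1/\ln k$. The angle is determined by
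\[
\sin^2\frac{\vartheta_k}2=\frac{v_k^2-(r_k-r_{k+1})^2}{4r_kr_{k+1}}=\frac{v_k^2}{4r_k^2}(1+\mathcal O(k^{s-1})).
\]
Here $v_k^2/(4r_k^2)$ tends to $0$ if $m>\frac12$, and equals $\ell^2/t_k$ if $m=\frac12$. So the middle expression tends from above to a limit in $[0,1)$. It is built from $k$ by arithmetic operations, exponentials and logarithms, and every such function is eventually monotone by Hardy's theorem \cite{Hardy}. Hence it eventually decreases and lies in $(0,1)$.
\end{proof}

\begin{remark}
The constants in \eqref{eq-dyn-lim} and \eqref{eq-dim-lim} are therefore the best possible, the latter whenever $J\le C^*$. This always holds outside the limit cases, and it holds in them if $\ell\le\frac12$.
\end{remark}

In the next theorem, the stepsizes may be chosen with complete knowledge of $f$.

\begin{theorem}\label{thm-any}
In each of the following cases there are a problem in $\mathcal P$ with $X=\R^2$, a point $x_1$ with $d_1=D_1$, and a selection $g(x)\in\partial^*_\epsilon f(x)\cap\mathbf S$, such that the run with $g_k=g(x_k)$ satisfies the stated bound for every stepsize sequence.
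\begin{enumerate}[{\rm (i)}]
\item Let $\epsilon=0$ and $\ell\le\frac1{24}$. If $q=p$, then $d_{k+1}\ge\frac12(1-144\ell^2)^kD_1$. If $q>p$, then $\liminf_kk^{p/(q-p)}d_k^2\ge c_0(L/\eta)^{2/(q-p)}$, where $c_0>0$ depends only on $q/p$.
\item Let $\epsilon>0$, $\ell<1$ and $\eta R^q\le2\epsilon$. Then $d_k\ge E^0_k$ for all $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Put $\theta:=q/p$, $\mu:=(\eta/L)^{1/p}$ and $a(t):=6\mu\min\{3t,R\}^{\theta-1}\le\frac14$ for $t>0$. The rhombi
\[
S_t:=\{(\xi,\zeta):|\zeta|\le a(t)\min\{t+\xi,\,3t-\xi\}\}
\]
expand continuously from $\{0\}$ to $\R^2$, each lying in the interior of the later ones. Thus each $x\ne0$ is on the boundary of exactly one $S_{t(x)}$. With $t(0):=0$, the function $f(x):=\omega(3t(x))$ is continuous and quasi-convex. On the boundary of $S_t$ we have $\psi(3t)\le ta(t)/2\le\|x\|\le3t$, so the problem is in $\mathcal P$. For $x\neq0$, let $g(x)$ be the outer unit normal of an edge of $S_{t(x)}$ containing $x$.

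Let $W$ be the even convex function with $W(0)=0$ and $W'(2ta(t))=a(t)$ for $t>0$. Put $V(\xi,\zeta):=\xi+W(\zeta)$, so that $V(x)\le2\|x\|$. Consider a step from $x=(\xi,\zeta)$ with $V(x)>0$ to $x^+$. Write $t=t(x)$, $a=a(t)$ and $\bar\zeta=2ta$. By symmetry, assume that an upper edge is used, so $0\le\zeta\le\bar\zeta$.

On the left edge, $x^+=(\xi+ah,\zeta-h)$ for some $h\ge0$. The slopes of $W$ to the left of $\bar\zeta$ are at most $a$, so $V(x^+)\ge V(x)$. On the right edge, $x^+=(\xi-ah,\zeta-h)$, and
\[
W(\zeta-h)=W(h-\zeta)\ge W(\bar\zeta)+a(h-\zeta-\bar\zeta)\ge W(\zeta)+ah-4ta^2.
\]
There we also have $t\le\xi\le V(x)$. Starting from $x_1:=(D_1,0)$, the numbers $V_k:=V(x_k)$ therefore satisfy
\[
V_{k+1}\ge V_k\big(1-4a(V_k)^2\big)\ge\tfrac34V_k>0.
\]
For $\theta=1$ this is the assertion. For $\theta>1$ it gives $V_{k+1}^{2-2\theta}\le V_k^{2-2\theta}+c_1\mu^2$, with $c_1$ depending only on $\theta$, and summation completes the proof.

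(ii) Let $f(x):=\omega_0(\|x\|)$. If $\|x\|>\rho$, then $0<f(x)-\epsilon\le\epsilon$, so $f(y)<f(x)-\epsilon$ implies $\|y\|<\psi(\|x\|)$. We may thus take for $g(x)$ a unit vector with $\langle g(x),x\rangle=\psi(\|x\|)$. Then $d_{k+1}^2=d_k^2-2v_k\psi(d_k)+v_k^2\ge F_0(d_k)$, and induction gives $d_k\ge E_k^0>\rho$.
\end{proof}

\subsection{Function values of the inexact subgradient method}
Let $\epsilon>0$ and $Q:=L\rho^p/\epsilon\ge1$. For vanishing, nonsummable stepsizes, Lemma \ref{lem-basic} and \eqref{eq-HC} bound the lower limit of $f(x_k)-f^*$ by $\epsilon$ and the upper limit by $\epsilon Q$. For H\"older continuous $f$, the worst upper limit is of an intermediate order. The proof compares each iterate with earlier ones, a device familiar from last-iterate analysis \cite{SZ13}.

\begin{theorem}\label{thm-val}
Let $\epsilon>0$, $v_k\to0$ and $\sum_kv_k=\infty$.
\begin{enumerate}[{\rm (i)}]
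\item For each problem in $\mathcal P$ with H\"older continuous $f$, every run of Algorithm \ref{alg} satisfies
\[
\limsup_{k\to\infty}f(x_k)-f^*\le39\,\epsilon\,Q^{\frac1{1+p}}.
\]
\item If $\ell<1$, there are such a problem and a run with $\limsup_kf(x_k)-f^*\ge\frac1{16}\epsilon\,Q^{\frac1{1+p}}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume $f^*=0$, and put $\sigma:=(\epsilon/L)^{1/p}$, so that $Q=(\rho/\sigma)^p$.

(i) Let $M\ge2$ be an integer with $\limsup_kf(x_k)>3M\epsilon$, and let $\rho'>\rho$. By Lemma \ref{lem-basic}(ii), there is $k_0$ such that $f(x_{k_0})\le3\epsilon$, and $v_k\le\sigma$ and $d_k\le\rho'$ for $k\ge k_0$. Choose $N>k_0$ with $f(x_N)>3M\epsilon$. For $1\le j\le M$, let $k_j$ be the last index in $[k_0,N]$ with $f(x_{k_j})\le3j\epsilon$. A step changes $f$ by at most $\epsilon$, so
\[
f(x_k)>(3j-1)\epsilon\quad\mbox{for }k_j\le k\le N,
\]
and $k_1<\dots<k_M$.

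For $1\le j<M$, put $z_j:=x_{k_j}$ and $\Lambda_j:=\sum_{k_j\le k<k_{j+1}}v_k$. Put also $z_0:=\mathbb P_{X^*}(x_{k_1})$ and $\Lambda_0:=\rho'$. For $0\le j<M$ we have $f(z_j)\le3j\epsilon$ and, by H\"older continuity,
\[
\Lambda_j\ge\|x_{k_{j+1}}-z_j\|\ge\sigma.
\]
If $j<i<M$ and $k_i\le k<k_{i+1}$, then $f(x_k)-f(z_j)-\epsilon>(i-j)\epsilon$. Lemma \ref{lem-cut} and $v_k\le\sigma$ give
\[
\|x_{k+1}-z_j\|^2\le\|x_k-z_j\|^2-\sigma(i-j)^{1/p}v_k.
\]
Summing over $k_{j+1}\le k<k_M$, we obtain $\Lambda_j^2\ge\sigma\sum_{j<i<M}(i-j)^{1/p}\Lambda_i$. Lemma \ref{lem-seq} with $y_j=\Lambda_{M-j}/\sigma$ and $a=1+1/p$ yields $\rho'/\sigma\ge(M/12)^{1+1/p}$. Letting $\rho'\downarrow\rho$ gives $M\le12Q^{1/(1+p)}$. Hence $\limsup_kf(x_k)\le3(12Q^{1/(1+p)}+1)\epsilon$, which proves (i).

(ii) Let $M:=\lfloor Q^{1/(1+p)}/8\rfloor$. If $M\le1$, take $f(x):=\omega(|x|)$ on $\R$ and $g_k:=-1$ whenever $|x_k|\le\rho$. Then $f(x_k)>\epsilon$ infinitely often, which suffices.

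Now let $M\ge2$ and $r:=M^{1/p}\sigma$. Then $M\ge Q^{1/(1+p)}/16$ and $Mr\le\rho/64$. On $X=\R^M$, let $\Pi_j$ be the projection onto ${\rm span}\{e_j,\dots,e_M\}$, and define
\[
f(x):=\max\Big\{\omega(\|x\|),\ \max_{1\le j\le M}\min\{j\epsilon,L\|\Pi_jx\|^p\}\Big\}.
\]
This function is quasi-convex and H\"older continuous, and the problem is in $\mathcal P$. It suffices to show that, once all remaining stepsizes are at most $\sigma$, the run can be led from any point to a point where $f\ge M\epsilon$.

First use exact quasi-subgradients until $\|x\|\le\sigma$. This happens by Lemma \ref{lem-basic}(ii) with $\epsilon=0$. Next use $g=-e_1$ until the first coordinate is at least $\rho/2$. This is allowed, since meanwhile $\|x\|\le\rho$ and $\|\Pi_2x\|\le\sigma$, so that $f(x)\le\epsilon$. We have now reached the case $j=1$ of the conditions
\begin{equation}\label{eq-stage}
\|x\|\le\rho,\qquad\|\Pi_{j+1}x\|\le\sigma,\qquad\langle x,e_j\rangle\ge\big(\rho^2/4-9(j-1)\rho r\big)^{1/2}.
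\end{equation}

Suppose that \eqref{eq-stage} holds for some $j<M$, and let $w$ be the component of $x$ in the plane of $e_j,e_{j+1}$. Use the unit vector $g$ in this plane that satisfies $\langle g,w\rangle=r$ and for which the step turns $w$ towards $e_{j+1}$. Continue until $\langle x,e_j\rangle\le0$. Such steps do not increase $\|x\|$ or change $\Pi_{j+2}x$, so $f(x)\le(j+1)\epsilon$ throughout. Therefore $f(y)<f(x)-\epsilon$ implies $\|\Pi_jy\|<r$, and hence $\langle g,y\rangle<\langle g,x\rangle$. Thus $g\in\partial^*_\epsilon f(x)$.

As long as $\|w\|\ge\rho/4$, a step of length $v$ lowers $\|w\|^2$ by at most $2rv$ and turns $w$ by an angle between $v/(2\rho)$ and $\arcsin\frac1{32}$. The initial angle between $w$ and $e_j$ is at most $\arcsin\frac1{32}$, so the total rotation is less than $2$. Hence the steps have total length at most $4\rho$, and $\|w\|^2$ falls by at most $8\rho r$. Since $\rho^2/4-9M\rho r\ge\rho^2/16$, the condition $\|w\|\ge\rho/4$ persists.

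The stage ends because $\sum_kv_k=\infty$. At its end $|\langle x,e_j\rangle|\le\sigma$, and $\sigma^2\le\rho r$, so \eqref{eq-stage} holds for $j+1$. For $j=M$ we obtain $\langle x,e_M\rangle\ge\rho/4\ge r$, and so $f(x)\ge M\epsilon$.
\end{proof}

\begin{remark}
For fixed $L$ and $\eta$, the quantity $\epsilon Q^{1/(1+p)}$ is of order $\epsilon^{p(q+1)/(q(p+1))}$. When $q>p$ and $\epsilon\to0$, this is of smaller order than the bound $\epsilon^{p/q}$ implied by the distance estimates, and of larger order than the noise level $\epsilon$.
\end{remark}

\end{document}
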